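# Globally Optimal Mean-Volatility Policies from O(ε⁻²) Samples under a Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility objective trades the expected return of a policy against the variance of its per-step reward. Eldowa showed that an actor-critic method reaches an $\epsilon$-stationary point of this objective, up to a critic error, with $O(\epsilon^{-2}\log\epsilon^{-1})$ samples. Such a point can be far from optimal. Global optimization reduces to a one-parameter family of risk-neutral problems, but solving and evaluating them separately on a grid costs $\tilde O(\epsilon^{-5/2})$ samples.

We consider bounded rewards, bounded and Lipschitz scores, and restarts from the initial distribution. Suppose that the risk-neutral problems satisfy a Łojasiewicz inequality on their initial sublevel sets, with exponent $\alpha\in[1/2,1)$ and constant $\kappa\ge1$. For small $\epsilon$, we find a policy that is globally $\epsilon$-optimal in its class, in expectation, using
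$$O\big(\kappa^{1/(2-2\alpha)}\log(2\kappa)\,\epsilon^{-2}\big)$$
samples. The bound is dimension-free and has no logarithm in $\epsilon$. For $\kappa$ above a constant, we prove a lower bound that matches it up to the factor $\log(2\kappa)$. The lower bound also shows that the rate $\epsilon^{-2}$ is impossible at $\alpha=1$.

**Keywords:** Reinforcement Learning, Reward Volatility, Global Optimality, Sample Reuse, Minimax Complexity.

## Introduction

In applications such as trading, the fluctuations of the rewards matter as well as their average. The mean-volatility objective $\eta^\lambda$ of Bisi et al. [1] subtracts $\lambda$ times the variance of the per-step reward from the expected return. The main result of Eldowa's thesis [2, Theorem 5.2 and Corollary 5.2.1], see also [3], is an actor-critic algorithm with
$$\mathbb E\|\nabla\eta^\lambda\|^2\le\epsilon+O(\xi_{appr})\quad\text{after}\quad O(\epsilon^{-2}\log\epsilon^{-1})\ \text{samples},$$
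where $\xi_{appr}$ is the approximation error of the critic.

This guarantee does not control the quality of the policy. Mean-volatility is a convex function of the occupancy measure, and it is being maximized. It can therefore have poor local maxima even when all the associated risk-neutral problems are well behaved (Example 2.1). We ask what it costs to avoid these maxima.

### Contributions

We measure the landscape of the associated risk-neutral problems by a residual $\xi_{\alpha,\kappa}$, defined in (2.1). It is always finite. It vanishes when those problems satisfy a Łojasiewicz inequality with parameters $(\alpha,\kappa)$ on their initial sublevel sets. Fix $\lambda>0$, $\alpha\in[1/2,1)$ and $\kappa\geq1$, and put $N=\kappa^{1/(2-2\alpha)}$.

- **Upper bound** (Theorem 3.1, Corollary 3.1.1). Assume bounded rewards, bounded and Lipschitz scores, and restarts. For small $\epsilon$, an expected $O(N\log(2\kappa)\epsilon^{-2})$ samples give a policy with
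$$\mathbb E\|\nabla\eta^\lambda\|^2\le\epsilon\qquad\text{and}\qquad \mathbb E\big[\sup\nolimits_\theta\eta^\lambda(\theta)-\eta^\lambda\big]\le\epsilon+\lambda\xi_{\alpha,\kappa}.$$
Compared with [2], this adds a global guarantee and removes the factor $\log\epsilon^{-1}$, the critic error and the ergodicity assumption. One run gives the global guarantee for all risk levels above a fixed positive one.
- **Lower bound** (Theorem 4.1). For $\kappa$ above a constant and small $\epsilon$, every algorithm that outputs a member of the policy class needs $\Omega(N\epsilon^{-2})$ samples in the worst case. This holds with $\xi_{\alpha,\kappa}=0$, three states and a generative model. At $\alpha=1$ the bound becomes $\Omega(\epsilon^{-5/2})$.

The global guarantee is informative only when the residual is small. Stationarity alone is already available at a faster rate (Chapter 1). What is new is the global rate and its near-optimality.

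### Outline

Chapter 1 reviews earlier work, and Chapter 2 formulates the problem. Chapter 3 presents and analyzes the algorithm. Chapter 4 proves the lower bound. The appendices contain auxiliary lemmas and smoothness proofs.

## Chapter 1. Background

### 1.1 Policy Gradient Methods

Recursive gradient estimators [4, 5] lower the cost of reaching squared gradient norm $\epsilon$ to $\tilde O(\epsilon^{-3/2})$. This is known for the expected return [6] and, under further conditions on the policy class, for general utilities of the occupancy measure [7, 8]. The global results of [7, 8] require a concave utility, so they do not cover mean-volatility.

For the expected return under weak gradient domination, which is the case $\alpha=1$, Cesani et al. [9] prove upper and lower bounds of order $\epsilon^{-2}$ up to logarithms. For a single stochastic objective with Łojasiewicz exponent $\alpha$, Fatkhullin et al. [10] obtain order $\epsilon^{-2\alpha}$.

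### 1.2 Global Optimization under Risk Aversion

Embedding a mean-variance problem in a family of quadratic problems goes back to Li and Ng [11]. Zhang et al. [12] use such a family for coordinate ascent. Xia and Ma [13] search it globally in a known finite MDP. Wang et al. [14] give related reductions for optimized certainty equivalents. Zhong et al. [15] study a different, variance-constrained average-reward problem with neural networks.

The natural baseline combines these tools. It solves $O(\epsilon^{-1/2})$ problems on a grid and evaluates each solution to accuracy $\epsilon$. The evaluations alone cost order $\epsilon^{-5/2}$, whatever the value of $\alpha$. We know of no better dimension-free bound in our setting.

Our improvement comes from a geometric fact. For $\alpha<1$, near-optimal policies for the entire family can be grown inside $O(N)$ balls of constant radius, along trees whose edges shrink geometrically. Policies in the same ball can then share their data.

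Several ingredients are borrowed. The normalized recursive update is from [5], and the use of short steps to bound importance weights is from [7]. Evaluating many policies on one data set appears in [16], and the random horizon with parameter $\sqrt\gamma$ in [17]. Our pruning step is a form of the classical approximation of convex functions by few lines [18]. The final evaluation uses Dudley's chaining argument [19].

## Chapter 2. Problem Setting: Global Mean-Volatility Optimization

Consider an MDP $\langle\mathcal S,\mathcal A,P,R,\gamma,\mu_0\rangle$ with measurable state and action spaces and $\gamma\in(0,1)$. Policies have positive densities $\pi_\theta(a|s)$ that are differentiable in $\theta\in\mathbb R^d$. An initial parameter $\theta_0$ is given. As in [2], the learner may restart from $\mu_0$, and one sample is one transition.

**Assumption 2.1.** For all $(s,a)$ we have $|R(s,a)|\le1$, and the score $\nabla_\theta\log\pi_\theta(a|s)$ has norm at most $1$ and is $L_\psi$-Lipschitz in $\theta$.

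After normalization, this is Assumption 5.1(i)–(iv) of [2].

### 2.1 Reward-Volatility and Target Problems

Let $J_\theta$ and $M_\theta$ be the means of $R$ and $R^2$ under the normalized discounted occupancy measure of $\pi_\theta$. Write $z(\theta)=(J_\theta,M_\theta)$. The objective and its optimal value are
$$\eta^\lambda(\theta)=J_\theta-\lambda(M_\theta-J_\theta^2),\qquad \eta^\lambda_*=\sup_\theta\eta^\lambda(\theta).$$
Note that $|\eta^\lambda|\le1+\lambda$.

Fix $\lambda_0>0$, and put $b=1+1/(2\lambda_0)$ and $I=[-b,b]$. For a *target* $c\in I$, define
$$f_c(\theta)=M_\theta-2cJ_\theta+c^2,\qquad f_c^*=\inf_\theta f_c(\theta).$$
Minimizing $f_c$ is a risk-neutral problem with per-step cost $(R-c)^2$.

**Lemma 2.1.** *Let $\mathcal C\subset I$ contain a point within $\sqrt\epsilon/2$ of every point of $I$. Suppose that a finite set $\mathcal T$ of parameters satisfies $\min_{\mathcal T}f_c\le f_c^*+x$ for all $c\in\mathcal C$. Then $\max_{\mathcal T}\eta^\lambda\ge\eta_*^\lambda-\lambda(x+\epsilon/4)$ for all $\lambda\ge\lambda_0$.*

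*Proof.* Expanding the squares gives
$$\eta^\lambda(\theta)=c-\frac1{4\lambda}-\lambda f_c(\theta)+\lambda\Big(J_\theta+\frac1{2\lambda}-c\Big)^2.$$
Given any $\theta'$, choose $c\in\mathcal C$ within $\sqrt\epsilon/2$ of $J_{\theta'}+1/(2\lambda)\in I$. Let $\theta$ minimize $f_c$ over $\mathcal T$. The identity yields
$$\eta^\lambda(\theta')-\eta^\lambda(\theta)\le\lambda\big(f_c(\theta)-f_c(\theta')\big)+\lambda\epsilon/4\le\lambda(x+\epsilon/4).\qquad\square$$

### 2.2 The Łojasiewicz Residual

Let $\Omega_c=\{\theta:f_c(\theta)\le f_c(\theta_0)\}$. For $\alpha\in[1/2,1]$ and $\kappa\ge1$, define
$$\xi_{\alpha,\kappa}=\sup_{c\in I}\ \sup_{\theta\in\Omega_c}\Big(f_c(\theta)-f_c^*-(\kappa\|\nabla f_c(\theta)\|)^{1/\alpha}\Big)_+.\tag{2.1}$$
Thus $\xi_{\alpha,\kappa}=0$ means that $(f_c-f_c^*)^\alpha\le\kappa\|\nabla f_c\|$ on $\Omega_c$ for every $c\in I$. The case $\alpha=1/2$ is the Polyak–Łojasiewicz condition. No such condition is imposed on $\eta^\lambda$.

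Write $\xi=\xi_{\alpha,\kappa}$ and define the *excess* $e_c=(f_c-f_c^*-\xi)_+$. Then
$$e_c^\alpha\le\kappa\|\nabla f_c\|\ \text{ on }\Omega_c,\qquad |e_c(\theta)-e_{c'}(\theta)|\le4|c-c'|.\tag{2.2}$$
The second inequality holds because $f_c(\theta)-f_c^*=\sup_{\theta'}[f_c(\theta)-f_c(\theta')]$ is a supremum of affine functions of $c$ with slopes in $[-4,4]$.

**Example 2.1.** Take one state and three actions with rewards $-1,0,1$. Let $\pi_\theta(\pm1)=(M_\theta\pm J_\theta)/2$, where $J_\theta=\frac14\sin\theta$ and $M_\theta=\frac12-\frac1{100}\cos\theta$. Let $\theta_0=-\pi/2$.

Up to a constant, $f_c=-A_c\cos(\theta-\varphi_c)$ with $A_c\ge1/100$ and $\varphi_c=\arctan(50c)$. On $\Omega_c$ we have $(f_c')^2\ge A_c(1-\sin\varphi_c)(f_c-f_c^*)$. Hence $\xi_{1/2,\kappa}=0$ for some finite $\kappa$. However,
$$\eta^{10}(\theta)=-5+\tfrac14\sin\theta+\tfrac1{10}\cos\theta+\tfrac58\sin^2\theta$$
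is larger at $\theta_0$ than at $0$ and $-\pi$. Gradient flow from $\theta_0$ therefore stays in $(-\pi,0)$, where every value is at least $0.4$ below $\eta^{10}(\pi/2)$.

## Chapter 3. Analyzing a Mean-Volatility Algorithm with Shared Samples

Throughout this chapter, Assumption 2.1 holds and
$$\alpha\in[1/2,1),\qquad \kappa\ge1,\qquad N=\kappa^{1/(2-2\alpha)},\qquad 0<\epsilon\le N^{-2}.$$
The constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $\gamma,L_\psi,\lambda_0,\alpha$.

### 3.1 The Algorithm

Set
$$r=\frac{1-\gamma}4,\quad B=\frac{2(3+L_\psi)}{r^2},\quad \Delta_0=(1+b)^2,\quad G=2B+\Delta_0,\quad L=GB.$$

A *rollout at the centre* $\bar\theta$ draws $T$ with $\mathbb P(T=t)=(1-\sqrt\gamma)\gamma^{t/2}$ for $t\ge0$. It then runs $\pi_{\bar\theta}$ from $\mu_0$ for the steps $0,\dots,T$. Its expected length is at most $2/(1-\gamma)$. With $R_T=R(s_T,a_T)$, define
$$Y(\theta)=(1+\sqrt\gamma)\,\gamma^{T/2}\prod_{t=0}^T\frac{\pi_\theta(a_t|s_t)}{\pi_{\bar\theta}(a_t|s_t)}\;(R_T,R_T^2),\qquad X(\theta)=(Y(\theta),\nabla Y(\theta)).$$
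The vector $X(\theta)\in\mathbb R^{2+2d}$ estimates $Z(\theta)=(z(\theta),\nabla z(\theta))$.

An *actor* consists of a starting parameter and a criterion $F$ to be increased. The criterion is either $-f_c$ with $c\in I$, or $\eta^\lambda/(1+\lambda)$. Values and gradients of criteria are estimated by substituting estimates of $Z$ into their formulas. In this substitution, the estimate of $J$ is clipped to $[-1,1]$.

The following subroutine moves many actors using the same data. Its confidence parameter $\ell\ge1$ is fixed in Section 3.5.

**Algorithm 3.1 (Shared Ascent).** The inputs are a centre $\bar\theta$, a tolerance $\delta\in(0,L]$, a length $r'\in(0,r]$, and actors that start within $r-r'$ of $\bar\theta$.

1. Set $q=\lceil2Lr'/\delta\rceil$ and $h=r'/q$. Let $n$ be the least multiple of $q$ with $n\ge256L^2\ell/\delta^2$.
2. Draw $n$ rollouts at $\bar\theta$. Each actor sets its $\hat Z$ to the average of $X$ at its starting point.
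3. Repeat $q$ times:
   - Each active actor computes the estimate $\hat g$ of its gradient $\nabla F$. If $\|\hat g\|\le3\delta/4$, it *stops*. Otherwise it moves from $\theta$ to $\theta^+=\theta+h\hat g/\|\hat g\|$.
   - Draw $n/q$ new rollouts at $\bar\theta$. Each actor that moved adds the average of $X(\theta^+)-X(\theta)$ to its $\hat Z$.
4. Return the final positions.

The main algorithm works at the scales
$$\Delta_k=2^{-k}\Delta_0,\qquad\delta_k=\Delta_k^\alpha/\kappa,\qquad r_k=48\Delta_k/\delta_k=48\kappa\Delta_k^{1-\alpha}.$$
Let $k_0$ be the least $k\geq0$ with $\sum_{l>k}r_l\le r$. It exists because $\alpha<1$, and $k_0\ge1$ because $r_1>r$. Write $\Delta=\Delta_{k_0}$. Let $k_1$ be the least $k>k_0$ with $\Delta_k\le\epsilon/24$. Summing the geometric series and using $\epsilon\le N^{-2}$ gives
$$\Delta\asymp N^{-2},\qquad k_0=O(\log2\kappa),\qquad\Delta_{k_1}\asymp\epsilon.\tag{3.1}$$

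Let $\mathcal C$ be a grid as in Lemma 2.1 with $O(\epsilon^{-1/2})$ points. Let $\mathcal C_k$ be a maximal $\Delta_k$-separated subset of $\mathcal C$. Then $|\mathcal C_k|\le2^k+1$, and every point of $\mathcal C$ is within $\Delta_k$ of $\mathcal C_k$. For $c\in\mathcal C_k$, let $c^-$ be a nearest point of $\mathcal C_{k-1}$.

**Algorithm 3.2 (Global Mean-Volatility Search).**

1. **Coarse solutions.** For each $c\in\mathcal C_{k_0}$, start one actor for $-f_c$ at $\theta_0$. For $k=1,\dots,k_0$, apply Algorithm 3.1 to it $\lceil r_k/r\rceil$ times. Each call is centred at its current position and has tolerance $\delta_k$ and length $r$.
2. **Pruning.** Estimate $z$ at each coarse solution by averaging $Y$ over $\lceil128L^2\ell/\Delta^2\rceil$ rollouts centred there. For $c\in\mathcal C_{k_0}$, let $\theta(c)$ be the coarse solution with the smallest estimate $\hat f_c$. Group the targets by the value of $\lfloor(c+\hat J_{\theta(c)})/\sqrt\Delta\rfloor$. Let $\Theta$ consist of $\theta_0$ and one $\theta(c)$ from each group.
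3. **Refinement.** For each centre $\bar\theta\in\Theta$, create the level-$k_0$ nodes $(\bar\theta,c)$ for $c\in\mathcal C_{k_0}$. For $k=k_0+1,\dots,k_1$, make *one* call to Algorithm 3.1 with centre $\bar\theta$, tolerance $\delta_k$ and length $r_k$. For each $c\in\mathcal C_k$, the call contains these actors for $-f_c$:
   - one starting from each level-$(k-1)$ node of this centre with label $c^-$;
   - one starting from $\bar\theta$.

   Their final positions, labelled by $c$, are the level-$k$ nodes.
4. **Evaluation.** Draw $n_*$ new rollouts at each centre. At every node of that centre, let $\hat z$ be the average of $Y$. For any $\lambda\ge\lambda_0$, return the level-$k_1$ node $\hat\theta_\lambda$ with the largest estimate of $\eta^\lambda$, over all centres.

The calls in Stage 3 are admissible, because a level-$k$ node lies within $\sum_{k_0<l\le k}r_l\le r$ of its centre. Each centre has at most $(k+1)(2^k+1)\le8^k$ nodes at level $k$. The algorithm does not need to know $\xi$.

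### 3.2 Preliminaries

By Lemma B.1, on the ball of radius $r$ around the centre, $X$ is unbiased for $Z$. Both $X$ and $Z$ are bounded by $B$ and are $B$-Lipschitz there. By Lemma B.2, every criterion has an $L$-Lipschitz gradient, and $\|\hat g-\nabla F\|\le G\|\hat Z-Z\|$.

Call an actor *accurate* in a call if $\|\hat Z-Z\|\le\delta/(4G)$ at all its positions during that call.

**Lemma 3.1.** *A call to Algorithm 3.1 uses $O(\ell/\delta^2)$ rollouts, however many actors it contains. Given the past, each actor is accurate with probability at least $1-2e^{-\ell}$. An accurate actor never decreases its criterion. It either stops at a point with $\|\nabla F\|\le\delta$, or increases $F$ by at least $r'\delta/4$.*

*Proof.* The call uses $2n$ rollouts, and $q\le2L^2/\delta^2$. This gives the cost.

Fix an actor. Each of its positions is determined before the rollouts used to update $\hat Z$ at that position are drawn. Its errors $\hat Z-Z$ are therefore partial sums of a martingale with one increment per rollout. The first $n$ increments have norm at most $2B/n$. The other $n$ have norm at most $2Bhq/n\le2B/n$. By Lemma A.1, the actor is inaccurate with probability at most $2\exp(-n\delta^2/(256L^2))\le2e^{-\ell}$.

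An accurate actor has $\|\hat g-\nabla F\|\le\delta/4$. If it stops, then $\|\nabla F\|\le\delta$. If it moves, then $h\le\delta/(2L)$ gives
$$F(\theta^+)-F(\theta)\ge h(\|\hat g\|-\delta/4)-Lh^2/2\ge h\delta/4.$$
An actor that never stops makes $q$ such moves. $\square$

Let $\mathcal E$ be the event that all actors in Stages 1 and 3 are accurate, and that all estimates in Stage 2 satisfy $\|\hat z-z\|\le\Delta/(4G)$. By Lemma A.1, each Stage 2 estimate also fails with probability at most $2e^{-\ell}$.

### 3.3 Actors' Analysis

**Lemma 3.2.** *Let an actor for $-f_c$ start in $\Omega_c$ with $e_c\le12\Delta_k$. Suppose it is accurate in consecutive calls with tolerance $\delta_k$ whose lengths sum to at least $r_k$. Then it ends in $\Omega_c$ with $e_c\le\Delta_k$.*

*Proof.* The value $f_c$ never increases, so the actor stays in $\Omega_c$. If it stops in some call, (2.2) gives $e_c\le(\kappa\delta_k)^{1/\alpha}=\Delta_k$ from then on. Otherwise $f_c$ falls by at least $r_k\delta_k/4=12\Delta_k$, and the final excess is zero. $\square$

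**Proposition 3.1.** *Stages 1 and 2 use $O(\ell\epsilon^{-1/2}N^4)$ rollouts, and $|\Theta|=O(N)$. On $\mathcal E$, we have $\min_\Theta e_c\le2\Delta$ for every $c\in\mathcal C_{k_0}$.*

*Proof.* Both $-2\alpha$ and $1-3\alpha$ are negative. Taking one target through the scales $1,\dots,k$ as in Stage 1 therefore costs
$$O\Big(\ell\sum_{l\le k}(1+r_l)\delta_l^{-2}\Big)=O\big(\ell\,(\kappa^2\Delta_k^{-2\alpha}+\kappa^3\Delta_k^{1-3\alpha})\big)\tag{3.2}$$
rollouts. At $k=k_0$ this is $O(\ell\Delta^{-2})$, because $\kappa\Delta^{1-\alpha}\asymp1$. Stage 2 has the same cost per target. There are $O(\epsilon^{-1/2})$ targets, so (3.1) gives the stated cost. Since $|c+\hat J|\le b+1$, there are $O(\Delta^{-1/2})=O(N)$ groups.

Now assume $\mathcal E$. Initially $e_c\le\Delta_0$. By Lemma 3.2 and induction on $k$, the coarse solution for $c$ has $e_c\le\Delta$.

Let $c'$ be the representative of the group of $c$, and write $\theta=\theta(c)$ and $\theta'=\theta(c')$. Since $\hat f_{c'}(\theta)\ge\hat f_{c'}(\theta')$,
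$$\begin{aligned}\hat f_c(\theta')-\hat f_c(\theta)&\le\hat f_c(\theta')-\hat f_c(\theta)+\hat f_{c'}(\theta)-\hat f_{c'}(\theta')\\&=2(c-c')(\hat J_\theta-\hat J_{\theta'})\\&\le\tfrac12\big(c+\hat J_\theta-c'-\hat J_{\theta'}\big)^2\le\Delta/2.\end{aligned}$$
Every estimate $\hat f_c$ has error at most $(1+2b)\Delta/(4G)\le\Delta/4$. Hence $f_c(\theta')$ exceeds the smallest value of $f_c$ among the coarse solutions by at most $\Delta$. $\square$

The number of centres does not grow as $\epsilon$ decreases. The next proposition shows that these centres suffice at all finer scales.

**Proposition 3.2.** *Stage 3 uses $O(\ell N\kappa^2\epsilon^{-2\alpha})$ rollouts. On $\mathcal E$, for each $c\in\mathcal C$ some level-$k_1$ node has $e_c\le\epsilon/4$.*

*Proof.* There is one call per centre and level. The cost is thus $O(\ell|\Theta|\sum_{k\le k_1}\delta_k^{-2})$, which is the stated bound.

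Assume $\mathcal E$. We show by induction that for $k_0\le k\le k_1$ and $c\in\mathcal C_k$, some level-$k$ node $(\theta,c)$ has $e_c(\theta)\le2\Delta_k$. Proposition 3.1 is the base case.

Let $k>k_0$ and $c\in\mathcal C_k$, and let $(\theta,c^-)$ be the node given by the induction hypothesis. By (2.2),
$$e_c(\theta)\le2\Delta_{k-1}+4\Delta_{k-1}=12\Delta_k.$$
If $\theta\in\Omega_c$, apply Lemma 3.2 to the actor for $-f_c$ that starts at this node. Otherwise $e_c(\theta_0)\le e_c(\theta)$, and we apply Lemma 3.2 to the actor for $-f_c$ that starts at the centre $\theta_0$. This completes the induction.

Finally, every $c\in\mathcal C$ is within $\Delta_{k_1}$ of $\mathcal C_{k_1}$. By (2.2), some level-$k_1$ node has $e_c\le6\Delta_{k_1}\le\epsilon/4$. $\square$

### 3.4 Analyzing the Final Evaluation

A union bound over the nodes would cost a factor $\log\epsilon^{-1}$. The shrinking edges let us avoid it. Let $D$ be the largest value of $\|\hat z-z\|$ over all nodes in Stage 4.

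**Proposition 3.3.** *Conditionally on any outcome of Stages 1–3, $\mathbb E D\le C\sqrt{\log(2\kappa)/n_*}$.*

*Proof.* Write $E=\hat z-z$. At a centre, $E$ is an average of $n_*$ independent centred vectors of norm at most $2B$.

Let $\theta$ be a node at a level $k>k_0$, produced by an actor that started at $\theta'$. Then $\|\theta-\theta'\|\le r_k$, and both points are evaluated on the same rollouts. So $E(\theta)-E(\theta')$ is an average of $n_*$ independent centred vectors of norm at most $2Br_k$.

Following starting points backwards leads from any node to its centre and visits each level at most once. Level $k$ has at most $|\Theta|8^k$ nodes. Applying Lemmas A.1 and A.2 to the centres and to each level gives
$$\mathbb ED\le\frac{6B}{\sqrt{n_*}}\Big(\sqrt{\log(2|\Theta|)}+\sum_{k>k_0}r_k\sqrt{\log(2|\Theta|8^k)}\Big).$$
Here $r_k\le r\,2^{-(1-\alpha)(k-k_0-1)}$. By (3.1) and $|\Theta|=O(N)$, we also have $\log(2|\Theta|8^k)\le C(\log2\kappa+k-k_0)$. The bracket is therefore $O(\sqrt{\log2\kappa})$. $\square$

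### 3.5 The Full Bound

**Theorem 3.1 (Global Bound).** *Suppose Assumption 2.1 holds. Let $\lambda_0>0$, $\alpha\in[1/2,1)$, $\kappa\ge1$, $N=\kappa^{1/(2-2\alpha)}$ and $0<\epsilon\le N^{-2}$. With suitable $\ell=O(\log(2/\epsilon))$ and $n_*=O(\epsilon^{-2}\log2\kappa)$, Algorithm 3.2 satisfies*
$$\mathbb E\sup_{\lambda\ge\lambda_0}\frac{\big(\eta^\lambda_*-\eta^\lambda(\hat\theta_\lambda)-\lambda\xi_{\alpha,\kappa}\big)_+}{1+\lambda}\le\epsilon.$$
*Its expected number of samples is at most*
$$CN\Big(\frac{\log2\kappa}{\epsilon^2}+\frac{\kappa^2\log(2/\epsilon)}{\epsilon^{2\alpha}}\Big),\tag{3.3}$$
*where $C$ depends only on $\gamma,L_\psi,\lambda_0,\alpha$.*

*Proof.* We have $\kappa\le N\le\epsilon^{-1/2}$. Stages 1 and 2 involve $O(\epsilon^{-1/2}(\kappa+k_0))$ calls and estimates. Stage 3 involves $O(N8^{k_1})$ actors. Hence $\mathcal E$ consists of $O(\epsilon^{-4})$ conditions, each failing with probability at most $2e^{-\ell}$. Choose $\ell$ so that $\mathbb P(\mathcal E^c)\le\epsilon/8$. Using Proposition 3.3, choose $n_*$ so that $\mathbb ED\le\epsilon/24$.

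On $\mathcal E$, Proposition 3.2 and Lemma 2.1 show that for every $\lambda\ge\lambda_0$, the best level-$k_1$ node is within $\lambda(\xi+\epsilon/2)$ of $\eta_*^\lambda$. Each estimate of $\eta^\lambda$ has error at most $(1+3\lambda)D$. Selecting by these estimates loses at most $6(1+\lambda)D$.

The supremum in the statement is thus at most $\epsilon/2+6D$ on $\mathcal E$, and it is always at most $2$. Its expectation is at most $\epsilon/2+\epsilon/4+\epsilon/4$.

Stage 4 gives the first term of (3.3), and Stage 3 gives the second. Stages 1 and 2 are absorbed by the second term, because $\epsilon N^2\le1$ and $\kappa^2=N^{4-4\alpha}$ imply
$$\epsilon^{-1/2}N^4=N^5(\epsilon N^2)^{-1/2}\le N^5(\epsilon N^2)^{-2\alpha}=N\kappa^2\epsilon^{-2\alpha}.$$
These bounds on the number of rollouts are deterministic, and each rollout has expected length at most $2/(1-\gamma)$. $\square$

Since $\alpha<1$, the second term of (3.3) is of lower order as $\epsilon\to0$. Most of the samples go into comparing good policies rather than finding them.

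**Corollary 3.1.1 (Complexity).** *Suppose Assumption 2.1 holds. Fix $\lambda\ge\lambda_0>0$, $\alpha\in[1/2,1)$ and $\kappa\ge1$. For sufficiently small $\epsilon$, one can compute $\hat\theta$ with*
$$\mathbb E\|\nabla\eta^\lambda(\hat\theta)\|^2\le\epsilon,\qquad\mathbb E\big[\eta^\lambda_*-\eta^\lambda(\hat\theta)\big]\le\epsilon+\lambda\xi_{\alpha,\kappa},$$
*using $O(\kappa^{1/(2-2\alpha)}\log(2\kappa)\,\epsilon^{-2})$ samples in expectation. The implied constant depends only on $\gamma,L_\psi,\lambda_0,\lambda,\alpha$.*

*Proof.* Apply Theorem 3.1 with accuracy $\epsilon'=\epsilon/(2(1+\lambda)^2)$. Then start an actor for $F=\eta^\lambda/(1+\lambda)$ at $\hat\theta_\lambda$. Call Algorithm 3.1 repeatedly, centred at the current position, with tolerance $\sqrt{\epsilon'}$ and length $r$. Finish when the actor stops, or after $\lfloor8/(r\sqrt{\epsilon'})\rfloor+1$ calls.

Choose $\ell=O(\log(2/\epsilon'))$ so that the actor is accurate in all these calls with probability at least $1-\epsilon'/L^2$. On that event $F$ does not decrease. Since $|F|\le1$, Lemma 3.1 forces the actor to stop, and then $\|\nabla F\|^2\le\epsilon'$.

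Off that event, use $|F|\le1$ and $\|\nabla F\|\le4B\le L$. We obtain $\mathbb E\|\nabla F\|^2\le2\epsilon'$ and an expected gap of at most $\lambda\xi+2(1+\lambda)\epsilon'$. The extra cost is $O(\epsilon^{-3/2}\log(2/\epsilon))$, which is of lower order. $\square$

## Chapter 4. A Lower Bound

We now show that the power of $\kappa$ in Theorem 3.1 cannot be reduced. We build a curve of policies with almost equal mean-volatility. The curve passes through $K$ policies that favour different actions, and one of these actions is slightly less risky than the others. The main difficulty is to keep every target problem well behaved.

Fix $\lambda\ge\lambda_0>0$. In this chapter, $C$ denotes constants that depend only on $\lambda$ and $\lambda_0$.

### 4.1 The Construction

The following lemma is proved in Appendix B. Subscripts on $\Phi$ denote partial derivatives.

**Lemma 4.1.** *There are absolute constants $\omega>0$ and $C_0\geq1$ with the following property. For each integer $K\ge2$ there are a dimension $d'$, a smooth curve $\Gamma:(-3K,3K)\to\mathbb R^{d'}$ and a smooth function $\Phi\ge0$ on $(-3K,3K)\times\mathbb R^{d'}$ such that:*

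1. *$\sum_{i=1}^Ke^{-\|\Gamma(i)-\Gamma(j)\|}\le10$ for $j=1,\dots,K$.*
2. *If $\|w-\Gamma(t)\|\le2$, then $\Phi(t,w)=\cosh(\omega\|w-\Gamma(t)\|)-1$.*
3. *If $\|w-\Gamma(t)\|\ge1$, then $\Phi\ge1/C_0$ and $\|\Phi_w\|\ge(1+\Phi)/C_0$.*
4. *Everywhere, $|\Phi_t|,|\Phi_{tt}|,\|\Phi_{tw}\|\le C_0$ and $\|\Phi_w\|,\|\Phi_{ww}\|_{\rm op}\le C_0(1+\Phi)$.*

Set
$$\iota=2^{-13}\min\{\lambda,1/b\},\qquad A=a_0/K^2,\qquad0<\sigma\le a_1A.$$
Here $a_0\le1$ is a small absolute multiple of $\iota^2$, and $a_1\le1/32$ is a small absolute constant. Both are fixed in the proof of Proposition 4.1.

**The MDPs.** The states are $-1,0,1$, the initial state is $0$, $R(s,a)=s$, and $\gamma=1/2$. Transitions depend only on the action.

- Three actions $a_-,a_\circ,a_+$ lead deterministically to $-1,0,1$.
- There are also $K$ *arms*. Arm $i$ leads to each of $\pm1$ with probability $q_i/2$, and to $0$ otherwise.

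In $\mathcal M_j$, for $1\le j\le K$, we set $q_j=1/2-\sigma$ and $q_i=1/2$ for $i\ne j$. In the reference MDP $\mathcal M_0$, all $q_i$ equal $1/2$.

**The policies.** The parameter is $(x,w)\in\mathbb R\times\mathbb R^{d'}$, with initial value $(0,\Gamma(0))$. Fix a smooth, odd, nondecreasing function $\varsigma$ that is the identity on $[-3,3]$ and equals $4$ on $[5,\infty)$. Define
$$J=\iota\varsigma(x),\qquad V=\varsigma\big((|x|-1)_+^3+128A\,\Phi(Kx,w)\big),\qquad m=J^2+\frac J\lambda+\frac V{128}.$$
We set $V=4$ for $|x|\ge3$. This extension is $C^2$, since already $V=4$ for $2.8\le|x|<3$. Let $p(w)$ be the probability vector with
$$p_i(w)\propto\exp\big(-\sqrt{1+\|w-\Gamma(i)\|^2}\big).$$
In every state the policy is
$$\pi(a_\pm)=\tfrac14+m\pm J,\qquad\pi(a_\circ)=\tfrac14-2m,\qquad\pi(i)=\tfrac14p_i(w).$$

We check Assumption 2.1. Since $|J|,|m|\le1/16$, the first three probabilities are at least $1/8$. Their first two derivatives are bounded uniformly in $K$. This follows from Lemma 4.1(4), from $AK^2\le1$, and from the fact that $A\Phi\le1$ wherever $V$ is not locally constant.

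The function $v\mapsto\sqrt{1+\|v\|^2}$ has gradient and Hessian of norm at most $1$. Hence $\log p_i$ has gradient of norm at most $2$ and Hessian of norm at most $3$.

Rescaling the parameter by a constant therefore gives Assumption 2.1 with $L_\psi=1$. This changes gradient norms only by a constant factor, so we continue to work with $(x,w)$.

All states after the first have the same law, and their total discounted weight is $1/2$. In $\mathcal M_j$, the mean reward is therefore $J$ and the second moment is $\frac5{16}+m-\frac\sigma8p_j$. With $y=c-1/(2\lambda)$, which satisfies $|y|\le2b$, we obtain
$$\eta^\lambda=-\frac{5\lambda}{16}-\frac{\lambda V}{128}+\frac{\lambda\sigma}8p_j,\qquad f_c=\frac5{16}+c^2+J^2-2yJ+\frac V{128}-\frac\sigma8p_j.\tag{4.1}$$

### 4.2 Analyzing the Target Problems

**Proposition 4.1.** *There is $C_*\geq1$, depending only on $\lambda$ and $\lambda_0$, with the following property. In each $\mathcal M_j$ with $j\ge1$, we have $\xi_{\alpha,\kappa}=0$ whenever $\alpha\in[1/2,1]$ and $\kappa\ge C_*K^{2-2\alpha}$.*

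*Proof.* Fix $c\in I$. At the initial parameter, $J=V=0$. On $\Omega_c$, (4.1) gives
$$V/128\le16b\iota+\sigma/8<1/128.$$
So $\Omega_c$ lies in the open set $\{V<1\}$, on which $|x|<2$. On this set, $f_c$ equals a constant plus $\tilde f=u(x)+W(x,w)$, where
$$u(x)=\iota^2x^2-2y\iota x+\tfrac1{128}(|x|-1)_+^3,\qquad W(x,w)=A\Phi(Kx,w)-\tfrac\sigma8p_j(w).$$

Let $\tilde f^*$ be the infimum of $\tilde f$ on $[-2,2]\times\mathbb R^{d'}$. Fix $(x,w)\in\Omega_c$, and put $H=\tilde f(x,w)-\tilde f^*$ and $g=\|\nabla\tilde f(x,w)\|$. The infimum of $f_c$ is approached within $\Omega_c$, so $f_c-f_c^*\le H$. Also $g\le C$. We claim that
$$H\le C\min\{g,\ K^2g^2\}.\tag{4.2}$$

The function $u$ is $2\iota^2$-strongly convex, and $|u'(x)|\le g+C_0AK$. Thus $u(x)-\min u\le C(g^2+A)$. Since $W\ge-A$ everywhere,
$$H\le C\big(g^2+A(1+\Phi)\big).\tag{4.3}$$

*Case 1: $\|w-\Gamma(Kx)\|\ge1$.* For small $a_1$, Lemma 4.1(3) gives
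$$g\ge A(1+\Phi)/C_0-\sigma/4\ge A(1+\Phi)/(2C_0).$$
Then (4.3) gives $H\le Cg$. Since $g\ge A/(2C_0)$, it also gives $H\le CK^2g^2$.

*Case 2: $\|w-\Gamma(Kx)\|<1$.* The Hessian of $v\mapsto\cosh(\omega\|v\|)$ is at least $\omega^2$ times the identity. The Hessian of $p_j$ is bounded by an absolute constant. For small $a_1$ and every $x'\in[-2,2]$, the function $W(x',\cdot)$ is therefore $(\omega^2A/2)$-strongly convex on the unit ball around $\Gamma(Kx')$.

This function is negative at the centre of the ball. By Lemma 4.1(3), it is positive on and outside the boundary. It thus has a unique global minimizer $w^*(x')$, which lies in the open ball.

By the implicit function theorem, $W^*(x')=W(x',w^*(x'))$ is $C^2$, with
$$(W^*)'=W_x,\qquad(W^*)''=W_{xx}-W_{xw}W_{ww}^{-1}W_{wx},$$
where the right sides are evaluated at $(x',w^*(x'))$. We have $|W_{xx}|\le C_0AK^2$ and $\|W_{xw}\|\le C_0AK$, so
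$$|(W^*)''|\le(C_0+2C_0^2/\omega^2)\,a_0.$$
Choose $a_0$ so that this is at most $\iota^2$. Then $u+W^*$ is $\iota^2$-strongly convex on $[-2,2]$, and its minimum is $\tilde f^*$.

Strong convexity in $w$ gives $W(x,w)-W^*(x)\le Cg^2/A$ and $\|w-w^*(x)\|\le Cg/A$. It follows that
$$|(u+W^*)'(x)|\le g+C_0AK\|w-w^*(x)\|\le CKg.$$
Hence $H\le Cg^2/A+CK^2g^2\le CK^2g^2$. In this case $\Phi$ is bounded, so combining with (4.3) gives
$$H\le Cg^2+C\min\{K^{-2},K^2g^2\}\le Cg.$$

This proves (4.2). Finally,
$$H^\alpha=H^{2\alpha-1}H^{1-\alpha}\le(Cg)^{2\alpha-1}(CK^2g^2)^{1-\alpha}\le CK^{2-2\alpha}g.\qquad\square$$

### 4.3 The Full Bound

**Theorem 4.1 (Lower Bound).** *Fix $\lambda\ge\lambda_0>0$. There are constants $C_*\geq1$ and $c_*>0$, depending only on these two numbers, such that the following holds. Let $\alpha\in[1/2,1]$, $\kappa\ge180C_*$ and $0<\epsilon\le c_*$. Then there are a policy class, an initial parameter and a finite family of three-state MDPs with $\gamma=1/2$, each satisfying Assumption 2.1 with $L_\psi=1$ and $\xi_{\alpha,\kappa}=0$, with the following property.*

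*Suppose that an algorithm knows the class and the family, and may sample transitions from any state-action pair. Suppose that in every member it returns $\hat\theta$ with $\eta_*^\lambda-\eta^\lambda(\hat\theta)\le(1+\lambda)\epsilon$ with probability at least $5/6$. Then in some member its expected number of samples is at least*
$$c_*\,\epsilon^{-2}\min\big\{\epsilon^{-1/2},\ (\kappa/C_*)^{1/(2-2\alpha)}\big\}.$$
*For $\alpha=1$, the second entry of the minimum is read as $+\infty$.*

*Proof.* Take $C_*$ from Proposition 4.1. Set $\sigma=480(1+\lambda)\epsilon/\lambda$ and
$$K=\Big\lfloor\min\big\{\sqrt{a_0a_1/\sigma},\ (\kappa/C_*)^{1/(2-2\alpha)}\big\}\Big\rfloor.$$
For small $c_*$ we have $K\ge180$. Also $\sigma\le a_1A$, and Proposition 4.1 gives $\xi_{\alpha,\kappa}=0$ in $\mathcal M_1,\dots,\mathcal M_K$.

At the parameter $(j/K,\Gamma(j))$ we have $V=0$, and Lemma 4.1(1) gives $p_j\ge e^{-1}/10\ge1/30$. By (4.1), a successful output in $\mathcal M_j$ must satisfy $p_j(\hat w)\ge1/60$. Call this event $E_j$. At most $60$ of these events can occur together.

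The rest is the standard change-of-measure argument for bandits [20]. Suppose that the expected number of samples is at most $n$ in every member. Stop the algorithm, with an arbitrary output, before it exceeds $6n$ samples. By Markov's inequality, the stopped algorithm has $\mathbb P_j(E_j)\ge2/3$.

Let $n_j$ be the number of samples of arm $j$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\sigma^2)\,\mathbb E_0n_j\le4\sigma^2\,\mathbb E_0n_j.$$
By Pinsker's and Jensen's inequalities,
$$\frac23\le\frac1K\sum_j\Big(\mathbb P_0(E_j)+\sigma\sqrt{2\mathbb E_0n_j}\Big)\le\frac{60}K+\sigma\sqrt{\frac{12n}K}.$$
Since $K\geq180$, we get $n\ge K/(108\sigma^2)$, which proves the claim. $\square$

For fixed $\alpha<1$, $\kappa\ge180C_*$ and small $\epsilon$, Theorems 3.1 and 4.1 place the worst-case complexity over instances with $\xi_{\alpha,\kappa}=0$ between
$$\Omega\big(\kappa^{1/(2-2\alpha)}\epsilon^{-2}\big)\qquad\text{and}\qquad O\big(\kappa^{1/(2-2\alpha)}\log(2\kappa)\,\epsilon^{-2}\big).$$
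Here Markov's inequality converts the guarantee of Theorem 3.1 into success probability $5/6$. The worst case is over all dimensions, since $d'$ grows with $K$.

Two further consequences follow. First, the procedure behind (3.2) solves a single target problem with $\tilde O(\kappa^2\epsilon^{-2\alpha})$ samples when $\epsilon\le N^{-2}$. Risk aversion therefore has a polynomial price for global optimality, whereas [2] found none in its bound for stationarity. Under the Polyak–Łojasiewicz condition, the exponent rises from $1$ to $2$.

Second, the restriction $\alpha<1$ is necessary. At $\alpha=1$, Theorem 4.1 gives $\Omega(\epsilon^{-5/2})$ for a fixed value of $\kappa$.

## Conclusions

Suppose that the target problems satisfy a Łojasiewicz inequality with exponent $\alpha<1$. Then a globally near-optimal mean-volatility policy needs only $O(\epsilon^{-2})$ samples, fewer than the budget that [2] uses for stationarity. The reason is that a number of sampling policies independent of $\epsilon$ suffices to refine and compare solutions for all targets. The dependence on $\epsilon$ is optimal, and the dependence on $\kappa$ is optimal up to one logarithm.

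### Future Work

- The factor $\log(2\kappa)$ between the two bounds remains open.
- We have not determined the optimal dependence on $\kappa$ in the coarse regime $\epsilon>\kappa^{-1/(1-\alpha)}$.
- The dependence on $1/(1-\gamma)$ and $1/\lambda_0$ has not been optimized.
- The algorithm takes $\alpha$ and $\kappa$ as inputs. An adaptive version would be useful.

## Appendix A. Auxiliary Lemmas

**Lemma A.1** ([21, Theorem 3.5]). *Let $(S_k)$ be a martingale in a Euclidean space with $S_0=0$. Suppose that $\|S_k-S_{k-1}\|\le b_k$ almost surely, for constants with $\sum_kb_k^2\le v^2$. Then $\mathbb P(\sup_k\|S_k\|\ge x)\le2e^{-x^2/(2v^2)}$ for all $x\geq0$.*

**Lemma A.2.** *Let $U_1,\dots,U_m\ge0$ satisfy $\mathbb P(U_i\ge x)\le2e^{-x^2/(2v^2)}$ for all $x\ge0$. Then $\mathbb E\max_iU_i\le3v\sqrt{\log2m}$.*

*Proof.* Put $x_0=v\sqrt{2\log2m}$. A union bound gives $\mathbb P(\max_iU_i\ge x_0+x)\le e^{-x^2/(2v^2)}$. Integrating over $x$ gives $\mathbb E\max_iU_i\le x_0+v\sqrt{\pi/2}\le3v\sqrt{\log2m}$. $\square$

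## Appendix B. Smoothness Proofs

**Lemma B.1.** *Suppose Assumption 2.1 holds. On the ball $\|\theta-\bar\theta\|\le r$, we have $\mathbb EX(\theta)=Z(\theta)$, and every realization of $X$ is bounded by $B$ and is $B$-Lipschitz. The function $Z$ is bounded by $B$ and is $B$-Lipschitz on $\mathbb R^d$.*

*Proof.* Conditioning on $T$ and changing measure gives
$$\mathbb EY(\theta)=(1-\gamma)\sum_t\gamma^t\,\mathbb E_{\pi_\theta}(R_t,R_t^2)=z(\theta).$$

Put $u=T+1$. The logarithm of the importance weight vanishes at $\bar\theta$. Its gradient has norm at most $u$ and is $uL_\psi$-Lipschitz. Since $\gamma^{T/2}\le e^{-2rT}$, each coordinate of $Y$ satisfies, on the ball,
$$|Y_i|\le2e^{2r}e^{-ru}\le4e^{-ru},\qquad\|\nabla Y_i\|\le4ue^{-ru}\le\frac2r,$$
$$\operatorname{Lip}(\nabla Y_i)\le4(u^2+uL_\psi)e^{-ru}\le\frac3{r^2}+\frac{2L_\psi}r.$$
Because $r\le1/4$, all three quantities are at most $B/2$. This gives the bounds on $X$.

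Dominated convergence gives $\mathbb E\nabla Y=\nabla z$. The centre is arbitrary, so the bounds on $Z$ hold globally. $\square$

**Lemma B.2.** *For every criterion $F$, the substituted gradient satisfies $\|\hat g-\nabla F(\theta)\|\le G\|\hat Z-Z(\theta)\|$. Moreover, $\nabla F$ is $L$-Lipschitz.*

*Proof.* Let $\zeta=\|\hat Z-Z(\theta)\|$. For $F=-f_c$ we have $\nabla F=2c\nabla J-\nabla M$, so the error is at most $(1+2b)\zeta$.

For $F=\eta^\lambda/(1+\lambda)$, put $\tau=\lambda/(1+\lambda)$. Then $\nabla F=(1-\tau+2\tau J)\nabla J-\tau\nabla M$. Since $|\hat J|\le1$ and $\|\nabla J\|\le B$, the error is at most $(4+2B)\zeta$.

Both coefficients are at most $G$. Taking $\hat Z=Z(\theta')$ gives the Lipschitz bound. $\square$

**Proof of Lemma 4.1.** All constants in this proof are absolute.

*The curve.* Fix a smooth function $\beta\ge0$ that is positive exactly on $(-1,1)$. For $|u|<3K$, let $v(u)$ be the vector $(\beta(u-i))_{|i|\le3K}$, normalized to unit length. The normalizing factor is positive, smooth and $1$-periodic, and at most two coordinates are nonzero. So $v'$ and $v''$ are bounded. Moreover, $v(u)\perp v(u')$ when $|u-u'|\ge2$.

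Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Let $T_l=2^{2^l}$, and choose $n$ with $T_n\ge K$. For $s\geq0$, define in orthogonal blocks
$$\Gamma(s,t)=\Big(2^{l+1}\chi(s/2^{l+3})\,v(t/T_l)\Big)_{l=0}^n,\qquad\Gamma(t)=\Gamma(0,t).$$
Increasing $s$ switches off the rapidly varying blocks. Note that $\Gamma(s,t)=\Gamma(t)$ for $s\le8$.

*Property 1.* Let $u=|i-j|\ge4$, and choose $l\le n$ with $2T_l\le u<2T_{l+1}$. Block $l$ alone gives
$$\|\Gamma(i)-\Gamma(j)\|\ge\sqrt2\,2^{l+1}\ge\sqrt2\log_2(u/2)\ge2\log(u/2).$$
The sum in property 1 is therefore at most $7+2\sum_{u\ge4}4/u^2\le10$.

*Derivatives of the curve.* Block $l$ has nonzero $s$-derivatives only when $2^{l+3}<s<2^{l+4}$, and these intervals are disjoint. Hence $\|\partial_s\Gamma\|\le1/2$ and $\|\partial_s^2\Gamma\|\le C$.

Block $l$ and its derivatives vanish unless $2^l>s/16$, that is, unless $T_l>2^{s/16}$. We also have $2^l\le2T_l^{1/2}$ and $T_{l+1}\ge2T_l$. Put $\omega=(\log2)/32$. For $k\ge1$ and $i+k\le2$, it follows that
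$$\|\partial_s^i\partial_t^k\Gamma(s,t)\|\le C\sum_{l:\,2^l>s/16}T_l^{-k/2}\le Ce^{-k\omega s}.\tag{B.1}$$

*The function $\Phi$.* The map $s\mapsto s-\|w-\Gamma(s,t)\|$ is nonpositive at $0$ and increases with slope at least $1/2$. Let $\rho(t,w)\geq0$ be its unique zero, and put
$$\Phi=\cosh(\omega\rho)-1.$$
If $\|w-\Gamma(t)\|\le8$, then $\rho=\|w-\Gamma(t)\|$. This proves property 2. On the region $\|w-\Gamma(t)\|<2$, it also proves smoothness and property 4. Indeed, $\cosh(\omega\|\cdot\|)$ is smooth, its first two derivatives are bounded on this region, and (B.1) applies with $s=0$.

Now fix $(t_0,w_0)$ with $\|w_0-\Gamma(t_0)\|\ge1$, and put $\rho_0=\rho(t_0,w_0)$. Then $\rho_0\ge1$, since $\rho_0<1$ would give $\|w_0-\Gamma(t_0)\|=\rho_0<1$. By the implicit function theorem, $\rho$ is smooth near this point, and
$$\rho_w=\frac{\nu}{1+\langle\nu,\partial_s\Gamma\rangle},\qquad \nu=\frac{w-\Gamma(\rho,t)}{\rho}.$$
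The vector $\nu$ has unit length, so $\|\rho_w\|\ge2/3$. At $(t_0,w_0)$ we obtain
$$\Phi\ge\cosh\omega-1,\qquad\|\Phi_w\|\ge\tfrac23\,\omega\tanh(\omega)\,(1+\Phi).$$
This proves property 3.

For property 4, substitute $t=t_0+e^{\omega\rho_0}t'$, and consider $s-\|w-\Gamma(s,t)\|$ as a function of $(s,t',w)$. At $(\rho_0,0,w_0)$, its first and second derivatives are bounded in operator norm. This follows from (B.1), the bounds on $\partial_s\Gamma$ and $\partial_s^2\Gamma$, and $\|w_0-\Gamma(\rho_0,t_0)\|=\rho_0\ge1$. Its $s$-derivative is at least $1/2$.

Differentiating the implicit equation twice shows that the first two derivatives of $\rho$ in $(t',w)$ are bounded at this point. Those of $\Phi$ are then at most $Ce^{\omega\rho_0}\le2C(1+\Phi)$. Returning from $t'$ to $t$ contributes a factor $e^{-\omega\rho_0}$ for each $t$-derivative. This gives all the bounds in property 4. $\square$
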